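# The regularized tau estimator: A sharp law for the influence of outliers of any leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of the regularized τ estimator has been assessed through its influence function, which describes a vanishing fraction of outliers at a fixed position. We determine the effect of a fraction ε of outliers that may be placed anywhere, up to a leverage $L$. As $\epsilon\to0$ and $L\to\infty$ at any relative rate, the largest displacement of the estimate is asymptotic to $s\sqrt{\epsilon/\mu}\,\beta(L\sqrt{\epsilon/\mu})$. Here $s$ is the residual scale, $\mu$ is the curvature of the objective function, and $\beta$ depends only on the effective loss. The law holds in every norm, for smooth and non-smooth penalties, and it locates the threshold where the linear prediction stops being exact. For Gaussian models with Tikhonov regularization it holds at finite ε, with constants independent of dimension and conditioning. We also correct the original influence function formula, which can have the wrong sign. Finally, we find the set of estimates that any fraction of outliers below the breakdown point of the scale can produce.

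## I. Introduction

Many measurement systems lead to the problem of recovering $x_0\in\mathbb R^n$ from
$$\mathbf y=\mathbf A x_0+\mathbf e,\qquad \mathbf A\in\mathbb R^{m\times n}.$$
Least squares is unreliable when $\mathbf A$ is badly conditioned, and also when some rows of $(\mathbf A,\mathbf y)$ are wrong.

Martinez-Camara, Muma, Béjar, Zoubir and Vetterli [1] addressed both difficulties by adding a penalty to the τ estimator of Yohai and Zamar [2]. Their main result is a formula for its influence function (IF) [3], for twice differentiable penalties [1, Theorem 1] and for the $\ell_1$ penalty [1, Theorem 2]. A fraction ε of outliers at one point is then expected to move the estimate by about ε times the IF.

Two questions arise. First, the derivation takes differentiability for granted, and it lets the scale and the weight of the τ estimator depend on ε only through the estimate. Is the formula correct? Second, the predicted displacement $\epsilon\,\mathrm{IF}$ grows without bound with the size, or *leverage*, of the corrupted row. How far can this prediction be trusted, and what replaces it?

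Influence functions of penalized M estimators are studied in [4], [5]. Mozafari-Majd and Koivunen [6] obtain the IF of the adaptive τ-Lasso in the framework of [5], with the scale as an additional parameter. Directional derivatives of minimizers are a standard subject of variational analysis [7], and have been used as influence measures in [8]. In these works the contamination is held fixed as $\epsilon\to0$. At the other extreme, the maximum bias under unrestricted outliers is known for non-regularized S and τ estimators [9]–[11]. It is typically of order $\sqrt\epsilon$ [12].

In this paper we connect these two extremes.

- Theorem 1 gives the correct IF and shows that it is valid for all leverages $L=o(\epsilon^{-1/2})$. It also gives the nonlinear limit that takes over when $L\asymp\epsilon^{-1/2}$.
- Theorem 2, our main result, gives the worst-case displacement with its sharp constant across the whole transition. To our knowledge it is new even without regularization.
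- Theorem 3 is a non-asymptotic, dimension-free version for Gaussian models, and Corollary 1 is a version for samples.
- Theorem 4 describes the attainable estimates at a fixed ε.

All results concern global minimizers. Section II defines the estimator and states our assumptions. Section III contains the results, and Section IV concludes. The proofs are in Appendices A–F.

## II. The estimator

### A. The τ scale

Let $Z\sim N(0,1)$, $\psi_j=\rho_j'$ and $b=\mathbb E\rho_1(Z)$. We use the customary conditions on the losses [2].

**(A1)** For $j=1,2$, $\rho_j$ is even and $C^2$, with $\rho_j(0)=0$, $\psi_j>0$ on $(0,c_j)$ and $\rho_j=1$ on $[c_j,\infty)$. Moreover, $2\rho_2(u)\ge u\psi_2(u)$.

The bisquare family is an example. Put $c=\max(c_1,c_2)$. For a residual $r$ with law $P$, the M scale $S$, the squared τ scale $T$ and the weight $W$ are defined, with $\tilde r=r/S$, by
$$\mathbb E\rho_1(\tilde r)=b,\qquad T=S^2\,\mathbb E\rho_2(\tilde r),\qquad W=\frac{\mathbb E[2\rho_2(\tilde r)-\tilde r\psi_2(\tilde r)]}{\mathbb E[\tilde r\psi_1(\tilde r)]}.\tag{1}$$
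If $P(r=0)\ge1-b$, we set $S=T=0$.

### B. The regularized τ estimator

Let $H$ be a law of a row $a\in\mathbb R^{1\times n}$ and a measurement $y$. Write $S_H(x)$, $F_H(x)$, $W_H(x)$ for the values of $S$, $T$, $W$ at the law of $r(x)=y-ax$. A regularized τ estimate is a global minimizer $\hat x$ of
$$Q_H(x)=F_H(x)+\lambda J(x),\qquad\lambda>0.$$
The choice $J=0$ gives the non-regularized estimator. A subscript $0$ on $S,F,W,Q,\mathbb E$ refers to the nominal law $H_0$.

**(A2)** Under $H_0$, $y=ax_0+e$, where $a$ has finite second moments, and $e$ has no atoms and is independent of $a$. The penalty $J:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and not identically $\infty$. Either $J$ is coercive, or $H_0(ah=0)=0$ for every $h\ne0$.

By the implicit function theorem, $S_0$ and $F_0$ are $C^2$ and $W_0$ is $C^1$.

### C. On the curvature of the objective function

Our last assumption is expressed through the second-order epi-derivative [7, Ch. 13].

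**(A3)** $Q_0$ has a unique minimizer $x_*$. As $t\downarrow0$, the functions
$$\Delta_t(h)=[Q_0(x_*+th)-Q_0(x_*)]/t^2$$
epi-converge to a function $q$, and $q(h)>0$ for $h\neq0$.

Epi-convergence means that, for all $t_k\downarrow0$ and all $h$, we have $\liminf\Delta_{t_k}(h_k)\ge q(h)$ for every sequence $h_k\to h$, and $\Delta_{t_k}(h_k)\to q(h)$ for some such sequence. The function $q$ is lower semicontinuous and positively homogeneous of degree two.

Both types of penalty in [1] fit this description. If $J$ is twice differentiable, then $q(h)=\frac12h^\top Mh$, where $M=\nabla^2Q_0(x_*)$ is the matrix inverted in [1, Theorem 1].

If $J=\|\cdot\|_1$, then $g=-\nabla F_0(x_*)/\lambda$ is a subgradient of $J$ at $x_*$. Uniformly for bounded $h$,
$$\Delta_t(h)=\tfrac12h^\top\nabla^2F_0(x_*)h+\frac\lambda t\sum_{j:\,x_{*j}=0}(|h_j|-g_jh_j)+o(1).\tag{2}$$
So $q$ equals the quadratic term on the cone where the sum vanishes, and $q=\infty$ elsewhere.

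## III. Analysis

We consider the contaminated laws $H_\epsilon=(1-\epsilon)H_0+\epsilon G$, and write $F_\epsilon,Q_\epsilon$ for the corresponding functions. Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|a\|_*=\max_{\|h\|=1}ah$. For $L\in[0,\infty]$, let $\mathcal G(L)$ be the set of laws $G$ under which $\|a\|_*\le L$ almost surely. The corrupted measurements are unrestricted.

Throughout, we write
$$s=S_0(x_*),\quad w=W_0(x_*),\quad u=(y-ax_*)/s,$$
$$\rho_\tau=w\rho_1+\rho_2,\quad\psi_\tau=\rho_\tau',\quad R=\max\rho_\tau=1+w,\quad\gamma=\max\psi_\tau .$$

### A. A few outliers

Define the score $\xi(a,y)=s\psi_\tau(u)a^\top-\zeta(u)$, where $\zeta$ is the bounded function
$$\begin{aligned}\zeta(v)={}&s\,\mathbb E_0[\psi_\tau(u)a^\top]+s\,[2\rho_\tau(v)-v\psi_\tau(v)-2wb]\,\nabla S_0(x_*)\\&+s^2[\rho_1(v)-b]\,\nabla W_0(x_*).\end{aligned}\tag{3}$$

**Theorem 1.** *Assume (A1)–(A3). Let $\epsilon_k\downarrow0$ and let the laws $G_k$ be arbitrary. Estimates at $(1-\epsilon_k)H_0+\epsilon_kG_k$ exist for large $k$, and every choice $\hat x_k$ has the following properties.*

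*(a) Suppose that $G_k\in\mathcal G(L_k)$, $L_k\ge1$, $\epsilon_kL_k^2\to0$ and $\mathbb E_{G_k}\xi/L_k\to\nu$. Then $(\hat x_k-x_*)/(\epsilon_kL_k)$ is bounded, and its cluster points minimize $q(h)-\nu^\top h$. In particular, the IF exists and equals*
$$\mathrm{IF}(a_0,y_0)=\arg\min_h\,\{q(h)-\xi(a_0,y_0)^\top h\}\tag{4}$$
*whenever this minimizer is unique.*

*(b) Suppose that the law of $(\sqrt{\epsilon_k}\,a,u)$ under $G_k$ converges weakly on $\mathbb R^n\times[-\infty,\infty]$ to that of $(\alpha,U)$. Then $(\hat x_k-x_*)/(s\sqrt{\epsilon_k})$ is bounded, and its cluster points minimize*
$$q(h)+\mathbb E\rho_\tau(U-\alpha h).\tag{5}$$

The proof is in Appendix B. It rests on an expansion of the objective function whose remainder is uniform over all $G$.

For twice differentiable $J$, (4) reads $\mathrm{IF}=M^{-1}\xi$. The formula of [1, Theorem 1] is what remains if the last two terms of (3) are dropped. They vanish for a non-regularized estimator with symmetric errors and $x_*=x_0$, but not in general.

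*1) Examples of influence functions.* In the *Gaussian model*, $a\sim N(0,\Sigma)$ and $e\sim N(0,\sigma_e^2)$ are independent, with $\sigma_e>0$. Put
$$\sigma^2(x)=\sigma_e^2+(x-x_0)^\top\Sigma(x-x_0),\qquad\kappa_0=\mathbb E\rho_2(Z).$$
Then $S_0(x)=\sigma(x)$ and $F_0(x)=\kappa_0\sigma^2(x)$, while $W_0$ is a constant that depends only on $\rho_1,\rho_2$. Since $s\,\mathbb E_0[\psi_\tau(u)a^\top]=-\nabla F_0(x_*)$, we get
$$\xi=s\psi_\tau(u)a^\top+[2\rho_\tau(u)-u\psi_\tau(u)-2\mathbb E\rho_\tau(Z)]\,\Sigma(x_0-x_*).$$

Take $n=1$, $\Sigma=1$, $x_0>0$ and $J(x)=x^2$, as in the example of [1]. Then $x_*<x_0$, and every outlier with $|u|\ge c$ has
$$\mathrm{IF}=\frac{R-\mathbb E\rho_\tau(Z)}{\kappa_0+\lambda}\,(x_0-x_*)>0.\tag{6}$$
The formula of [1] gives the negative value $-\kappa_0(x_0-x_*)/(\kappa_0+\lambda)$. The sign in (6) has a simple cause: a gross outlier inflates the τ scale, which makes the penalty relatively weaker.

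Now take $J(x)=|x|$ and $x_0=\lambda/(2\kappa_0)$. Then $x_*=0$, but (4) gives $\mathrm{IF}=\max(\xi,0)/(2\kappa_0)$. So the zero block in [1, Theorem 2] can fail at a coordinate with $|g_j|=1$.

*2) A leverage point.* Let $J$ be twice differentiable, and consider a point mass with $u$ fixed and $\sqrt\epsilon\,a_0\to\alpha\ne0$. The minimizers of (5) are
$$h=\psi_\tau(v)M^{-1}\alpha^\top,\qquad v\in\arg\min_{z}\Big\{\frac{(u-z)^2}{2\alpha M^{-1}\alpha^\top}+\rho_\tau(z)\Big\}.$$
A proximal map of this kind also appears in leave-one-out formulas for convex losses [13]. The IF predicts the same expression with $u$ in place of $v$. If $u$ is the smallest maximizer of $\psi_\tau$, stationarity gives $0\le v<u$, and hence $\psi_\tau(v)<\psi_\tau(u)$. The condition $\epsilon L^2\to0$ in part (a) therefore cannot be relaxed.

### B. The worst outliers

We now ask for the largest bias that contamination can add:
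$$\mathrm{MB}(\epsilon,L)=\sup\{\|\hat x-x_*\|:\ \hat x\text{ minimizes }Q_\epsilon,\ G\in\mathcal G(L)\}.$$
The answer involves one number and one function. The number is the curvature
$$\mu=\min_{\|h\|=1}q(h)>0.$$
To define the function, let Γ be a law of a pair $(\alpha,v)$ in the rectangle $[0,\ell]\times[0,c]$, and put
$$\varphi_\Gamma(t)=\mathbb E_\Gamma[\rho_\tau(v+\alpha t)-\rho_\tau(v)],\qquad\beta(\ell)=\max_\Gamma\ \inf_{t>0}\ \frac{t^2+\varphi_\Gamma(t)}{2t}.\tag{7}$$
We set $\beta(\infty)=\sqrt R$.

**Theorem 2.** *Assume (A1)–(A3) and $\mu<\infty$. As $\epsilon\to0$ and $L\to\infty$ at any relative rate, with $L=\infty$ allowed,*
$$\mathrm{MB}(\epsilon,L)=(1+o(1))\;s\sqrt{\frac\epsilon\mu}\ \beta\Big(L\sqrt{\frac\epsilon\mu}\Big).\tag{8}$$

The proof is in Appendix C. For the upper bound, we compare the estimate with the points of the segment that joins it to $x_*$. For the lower bound, we align all corrupted rows with the direction of least curvature. Both arguments lead to the scalar problem (7).

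For intermediate ℓ we only have this variational formula, but both ends of β can be computed.

**Proposition 1.** *The function β has the following properties.*

*(i) It is continuous and nondecreasing, and $\sqrt R-2c/\ell\le\beta(\ell)\le\min(\gamma\ell/2,\sqrt R)$.*

*(ii) Let $v_*$ maximize $\psi_\tau$, and define $\ell_c\in(0,\infty)$ by*
$$\ell_c^{-2}=\sup_{z>0}\frac{\gamma z-\rho_\tau(v_*+z)+\rho_\tau(v_*)}{z^2}.$$
*Then $\beta(\ell)=\gamma\ell/2$ for $\ell\le\ell_c$. If $v_*$ is unique, then $\beta(\ell)<\gamma\ell/2$ for all $\ell>\ell_c$.*

*(iii) If $\psi_\tau(v)/v$ is nonincreasing on $(0,\infty)$ and constant near $0$, then for all large ℓ*
$$\beta(\ell)^2=\frac{R\,\psi_\tau'(0)\,\ell^2}{\psi_\tau'(0)\,\ell^2+2}.$$

As long as $\epsilon L^2\le\mu\ell_c^2$, the leading term of (8) is $s\gamma\epsilon L/(2\mu)$, which is the worst case predicted by the IF. For larger leverage the bias saturates, and approaches $s\sqrt{R\epsilon/\mu}$. Regularization increases the curvature, and its benefit scales as $1/\mu$ in the first regime but only as $1/\sqrt\mu$ in the second.

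*1) Ill-posed problems.* Theorem 2 keeps the problem fixed as $\epsilon\to0$. For ill-posed problems we want an error term that does not deteriorate with the dimension or the condition number.

**Theorem 3.** *Assume (A1) and the Gaussian model. Let $J\geq0$ be proper and lower semicontinuous. Suppose that $\lambda J(x)-x^\top Kx$ is convex for some $K\succeq0$ with $\kappa_0\Sigma+K\succ0$. Put*
$$\mu_K=\min_{\|h\|=1}h^\top(\kappa_0\Sigma+K)h,\qquad\ell=L\sqrt{\epsilon/\mu_K}.$$
*There are constants $C,\epsilon_0>0$, depending only on $\rho_1$ and $\rho_2$, such that for all $0<\epsilon\le\epsilon_0$ and $L\in[0,\infty]$,*
$$\mathrm{MB}(\epsilon,L)\le s\sqrt{\epsilon/\mu_K}\,\big[\beta(\ell)+C\sqrt\epsilon\big].$$
*If $\lambda J(x)=x^\top Kx$, then also*
$$\mathrm{MB}(\epsilon,L)\ge s\sqrt{\epsilon/\mu_K}\,\big[\beta(\ell)-C\sqrt\epsilon\big].$$

See Appendix D for the proof. For Tikhonov regularization and the Euclidean norm, $\mu_K=\kappa_0\lambda_{\min}(\Sigma)+\lambda$, and Σ may be singular. The order of the error term is optimal, as (6) shows at $L=0$.

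*2) Sensitivity curves.* Let $H_m$ be the empirical law of $m$ independent draws from $H_0$, and let $\hat x_m$ be an estimate at $H_m$. The sensitivity curve is $m+1$ times the change in $\hat x_m$ caused by one added point. It is compared with the IF numerically in [1].

**Corollary 1.** *Assume (A1)–(A3). Let $J$ be $C^2$ near $x_*$, or let $J=\|\cdot\|_1$ with $|g_j|<1$ whenever $x_{*j}=0$. Almost surely, as $m\to\infty$ and $\epsilon\to0$, Theorems 1 and 2 remain true when $H_m$ is contaminated in place of $H_0$. Displacements and residuals are then measured from $\hat x_m$, while $s,\rho_\tau,\zeta,q$ are unchanged.*

*In particular, the sensitivity curve converges to (4). If $\mu<\infty$, $N\to\infty$ and $N/m\to0$, then (8) with $\epsilon=N/(m+N)$ also gives the largest displacement caused by $N$ added points of leverage at most $L\to\infty$.*

The proof is in Appendix E.

### C. Many outliers

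We now fix ε and drop the bound on the leverage. The comparison of zero and infinite residuals used in [9], [10] extends to penalized problems, where it yields the whole set of possible estimates.

Let $P_x$ be the law of $r(x)$ under $H_0$, and put
$$Q^-(x)=T((1-\epsilon)P_x+\epsilon\delta_0)+\lambda J(x),\qquad Q^+(x)=T((1-\epsilon)P_x+\epsilon\delta_\infty)+\lambda J(x).$$
Let $V=\inf Q^+$, and let $\mathcal R_\epsilon$ be the closure of the set of all estimates as $G$ varies.

**Theorem 4.** *Assume (A1), (A2) and $0<\epsilon<\min(b,1-b)$. Then*
$$\{Q^-<V\}\subseteq\mathcal R_\epsilon\subseteq\{Q^-\le V\}.$$
*In the Gaussian model with $\Sigma\succ0$ and $J$ finite and convex,*
$$\mathcal R_\epsilon=\Big\{x:\ \kappa_-\sigma^2(x)+\lambda J(x)\le\min_z\,[\kappa_+\sigma^2(z)+\lambda J(z)]\Big\},$$
*where $\kappa_-=T((1-\epsilon)N(0,1)+\epsilon\delta_0)$ and $\kappa_+=T((1-\epsilon)N(0,1)+\epsilon\delta_\infty)$. This convex set has nonempty interior, and the estimates produced by point masses are dense in it.*

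See Appendix F for the proof. For Tikhonov regularization, $\mathcal R_\epsilon$ is an ellipsoid. For the $\ell_1$ penalty and any such ε, a single point mass can make every coordinate of the estimate nonzero, including the coordinates where the IF vanishes identically.

## IV. Conclusions

We established the influence function of the regularized τ estimator and determined its range of validity. The worst-case effect of outliers follows the single law (8), which is linear in the leverage up to an explicit threshold and then saturates. In the Gaussian model with Tikhonov regularization, the law holds uniformly in the dimension and the conditioning. It remains open to compute the exact bias when both ε and a finite leverage bound are fixed.

## Appendix A: Properties of the τ scale

We allow laws on $[-\infty,\infty]$. Call $P$ *regular* if $P(r=0)<1-b$ and $P(|r|=\infty)<b$.

**Lemma 1.**

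*(i) At a regular law, $S\in(0,\infty)$ is unique, the denominator of $W$ is positive, and $S,T,W$ are weakly continuous.*

*(ii) $T$ is nondecreasing in the stochastic order of $|r|$.*

*(iii) If $P_k$ are laws on $\mathbb R$ and $\liminf_kP_k(|r|>t)\ge\pi>b$ for every $t$, then $T(P_k)\to\infty$.*

*Proof.* (i) The continuous nonincreasing function $\sigma\mapsto\mathbb E\rho_1(r/\sigma)$ passes from above $b$ to below $b$. At a root, $P(0<|r|<c_1\sigma)>0$, since otherwise its value would be $P(r\ne0)>b$. Hence $\mathbb E[\tilde r\psi_1(\tilde r)]>0$, the derivative is negative, and the root is unique. Continuity follows from this strict crossing, because all integrands are bounded and continuous.

(ii) Increasing $|r|$ does not decrease $S$. By (A1), $\sigma^2\rho_2(r/\sigma)$ is nondecreasing in both $|r|$ and σ.

(iii) For any fixed σ, eventually $S(P_k)>\sigma$. Therefore $\liminf T(P_k)\ge\liminf\sigma^2\mathbb E_{P_k}\rho_2(r/\sigma)\ge\pi\sigma^2$. ∎

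For every $H$, the function $F_H\ge0$ is continuous where the residual law is regular, and zero elsewhere. So $Q_H$ is lower semicontinuous.

**Lemma 2.** *Assume (A1)–(A3), and let $H_k\to H_0$ weakly. Then $Q_{H_k}$ has minimizers for large $k$, and they converge to $x_*$.*

*Proof.* Take any $x_k$ with $Q_{H_k}(x_k)\le Q_{H_k}(x_*)$. The right side tends to $Q_0(x_*)$.

Suppose that $\|x_k\|\to\infty$ along a subsequence. This is impossible if $J$ is coercive. Otherwise, along a further subsequence, $r(x_k)/\|x_k\|$ converges in law to $-ah$ for some $h\neq0$. This limit has no atom at zero, so Lemma 1(iii) gives a contradiction.

Thus $x_k$ is bounded. By Lemma 1(i), any cluster point $x$ satisfies $Q_0(x)\le Q_0(x_*)$, so $x=x_*$. The closed sets $\{Q_{H_k}\le Q_{H_k}(x_*)\}$ therefore shrink to $x_*$, which proves both claims. ∎

## Appendix B: Influence function of the regularized τ estimator

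Put $D_G(h)=\mathbb E_G\min(1,|ah|)$. The next lemma does not use the penalty or the minimality of $x_*$.

**Lemma 3.** *As $(\epsilon,h)\to0$, uniformly over all $G$,*
$$\begin{aligned}&(F_\epsilon-F_0)(x_*+h)-(F_\epsilon-F_0)(x_*)\\&\quad=\epsilon\,\mathbb E_G\big[s^2\rho_\tau(u-ah/s)-s^2\rho_\tau(u)+\zeta(u)^\top h\big]+\epsilon\big[O((\epsilon+\|h\|)D_G(h))+o(\|h\|)\big].\end{aligned}\tag{9}$$

*Proof.* For $\theta=(\sigma,\omega)$ near $\theta_*=(s,w)$, and with $v=r/\sigma$, define
$$f_\theta(r)=\sigma^2[\omega\rho_1(v)+\rho_2(v)],\qquad\chi_\theta(r)=\begin{pmatrix}\rho_1(v)-b\\\omega v\psi_1(v)-2\rho_2(v)+v\psi_2(v)\end{pmatrix}.$$
As functions of $(\theta,r)$, $f$ is $C^2$ and χ is $C^1$. Neither depends on $r$ when $|r|$ is large, so both are bounded together with these derivatives.

For $\eta\in[0,\epsilon]$, let $\theta_\eta(x)=(S,W)$ be computed under $H_\eta=(1-\eta)H_0+\eta G$. It solves $\mathbb E_{H_\eta}\chi_\theta(r(x))=0$. Differentiating (1) in η gives
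$$\partial_\eta S=S\,\frac{(\mathbb E_G-\mathbb E_0)\rho_1(\tilde r)}{\mathbb E_{H_\eta}[\tilde r\psi_1(\tilde r)]},\qquad\partial_\eta T=S^2(\mathbb E_G-\mathbb E_0)[W\rho_1(\tilde r)+\rho_2(\tilde r)].$$
With $\Phi(x,\theta)=(\mathbb E_G-\mathbb E_0)f_\theta(r(x))$, we obtain the exact identity
$$(F_\epsilon-F_0)(x)=\int_0^\epsilon\Phi(x,\theta_\eta(x))\,d\eta.\tag{10}$$

Fix η, and put $\theta'=\theta_\eta(x_*+h)$, $\theta''=\theta_\eta(x_*)$ and $D=D_G(h)$. By Lemma 1(i), both $\theta'$ and $\theta''$ tend to $\theta_*$, uniformly in $G$ and η.

The function $\Psi(x,\theta)=\mathbb E_0\chi_\theta(r(x))$ is $C^1$. At $(x_*,\theta_*)$, the matrix $\partial_\theta\Psi$ is triangular, with nonzero diagonal entries $-\mathbb E_0[u\psi_1(u)]/s$ and $\mathbb E_0[u\psi_1(u)]$. Since $\Psi(x_*,\theta_*)=0$ and $\Psi(x_*+h,\theta')=O(\epsilon)$, we get
$$\theta'-\theta_*=O(\epsilon+\|h\|).\tag{11}$$
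Subtracting the equations for $\theta'$ and $\theta''$, and using that χ is bounded and Lipschitz, gives
$$\Psi(x_*+h,\theta')-\Psi(x_*,\theta'')=O\big(\epsilon D+\epsilon|\theta'-\theta''|\big).$$
The left side is $\partial_x\Psi\,h+\partial_\theta\Psi\,(\theta'-\theta'')+o(\|h\|+|\theta'-\theta''|)$, with derivatives taken at $(x_*,\theta_*)$. Also, $-(\partial_\theta\Psi)^{-1}\partial_x\Psi$ is the Jacobian of $(S_0,W_0)$. Hence
$$\theta'-\theta''=\big(\nabla S_0(x_*)^\top h,\ \nabla W_0(x_*)^\top h\big)+o(\|h\|)+O(\epsilon D).\tag{12}$$

We now split the increment of the integrand in (10) into two parts. By (11), the supremum and the Lipschitz constant of $f_{\theta'}-f_{\theta_*}$ are $O(\epsilon+\|h\|)$. So
$$\begin{aligned}\Phi(x_*+h,\theta')-\Phi(x_*,\theta')={}&s^2\mathbb E_G[\rho_\tau(u-ah/s)-\rho_\tau(u)]+s\,\mathbb E_0[\psi_\tau(u)a]h\\&+O((\epsilon+\|h\|)D)+o(\|h\|).\end{aligned}$$
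For the second part, the gradient of $f_\theta(r(x_*))$ in θ at $\theta_*$ is
$$\big(s[2\rho_\tau(u)-u\psi_\tau(u)],\ s^2\rho_1(u)\big).$$
By (1), its mean under $H_0$ is $(2swb,\,s^2b)$. Therefore (12) gives
$$\Phi(x_*,\theta')-\Phi(x_*,\theta'')=\mathbb E_G\zeta(u)^\top h-s\,\mathbb E_0[\psi_\tau(u)a]h+o(\|h\|)+O(\epsilon D).$$
Adding the two parts and integrating over η proves (9). ∎

*Proof of Theorem 1.* By Lemma 2, $\hat x_k$ exists and $\delta_k=\hat x_k-x_*\to0$. By (A3) and compactness of the unit sphere, there is $\mu'>0$ such that $Q_0(x_*+h)-Q_0(x_*)\ge\mu'\|h\|^2$ for small $h$. Minimality of $\hat x_k$ and (9) give
$$\mu'\|\delta_k\|^2\le C\epsilon_k\big(D_{G_k}(\delta_k)+\|\delta_k\|\big).$$
Since $D_G\le1$, we always have $\delta_k=O(\sqrt{\epsilon_k})$. Since $D_G(h)\le L\|h\|$ on $\mathcal G(L)$, in case (a) we also have $\delta_k=O(\epsilon_kL_k)$.

In case (a), take $t_k=\epsilon_kL_k$. Then (9) and a Taylor expansion of $\rho_\tau$ give, uniformly for bounded $h$,
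$$\frac{Q_{\epsilon_k}(x_*+t_kh)-Q_{\epsilon_k}(x_*)}{t_k^2}=\Delta_{t_k}(h)-\frac{\mathbb E_{G_k}\xi^\top h}{L_k}+O(\epsilon_kL_k^2)+o(1).$$
With $t_k=s\sqrt{\epsilon_k}$ and arbitrary $G_k$, the same quotient equals
$$\Delta_{t_k}(h)+\mathbb E_{G_k}[\rho_\tau(u-\sqrt{\epsilon_k}\,ah)-\rho_\tau(u)]+o(1).\tag{13}$$

In both cases the quotient has the form $\Delta_{t_k}+\Lambda_k$, where $\Lambda_k(h_k)\to\Lambda(h)$ whenever $h_k\to h$. The limit is $\Lambda(h)=-\nu^\top h$ in (a), and $\Lambda(h)=\mathbb E[\rho_\tau(U-\alpha h)-\rho_\tau(U)]$ in (b).

Let $\bar h$ be a cluster point of the minimizers $\delta_k/t_k$. Given $h$, compare them with a sequence $h_k\to h$ such that $\Delta_{t_k}(h_k)\to q(h)$. This gives $q(\bar h)+\Lambda(\bar h)\le q(h)+\Lambda(h)$, as claimed. Formula (4) follows by taking a fixed point mass and using the homogeneity of $q$. ∎

## Appendix C: The worst-case law

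The infimum in (7) is weakly upper semicontinuous in Γ, so the maximum is attained. Thus $\beta(\ell)$ is the largest $B$ for which some Γ satisfies
$$\varphi_\Gamma(t)\ge2Bt-t^2\qquad\text{for all }t>0.\tag{14}$$

**Lemma 4.** *Let $\alpha\in[-\ell,\ell]$ and $v\in[-\infty,\infty]$ be random. If $\mathbb E[\rho_\tau(v+\alpha t)-\rho_\tau(v)]\ge2Bt-t^2$ for $0<t\le B$, then $B\le\beta(\ell)$.*

*Proof.* We may assume $B>0$. Replacing $(\alpha,v)$ by $(|\alpha|,\min(|v|,c))$ does not decrease the increments. For the resulting law Γ, the function $\varphi_\Gamma$ is nondecreasing. So $\varphi_\Gamma(t)\ge B^2\ge2Bt-t^2$ for $t\ge B$, and (14) holds. ∎

*Proof of Proposition 1.* (i) Monotonicity is clear. Letting $t\downarrow0$ and taking $t=\sqrt R$ in (7) give the upper bounds. Multiplying α by $\vartheta\in(0,1)$ in (14) shows that $\beta(\vartheta\ell)\ge\vartheta\beta(\ell)$. Continuity follows.

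For the lower bound, suppose $B=\sqrt R-2c/\ell>0$. Let $v$ minimize $\rho_\tau(z)-2\sqrt R\,z/\ell$ over $z\in[0,c]$, and take $\Gamma=\delta_{(\ell,v)}$. Comparison with $z=0$ gives $\rho_\tau(v)\le2\sqrt R\,c/\ell$. If $v+\ell t\le c$, then $\varphi_\Gamma(t)\ge2\sqrt R\,t$. Otherwise $\varphi_\Gamma(t)=R-\rho_\tau(v)\ge\sqrt R\,B\ge B^2$. So (14) holds.

(ii) For $\Gamma=\delta_{(\ell,v_*)}$ and $B=\gamma\ell/2$, the substitution $z=\ell t$ turns (14) into $\ell\le\ell_c$. Conversely, let any Γ satisfy (14) with this $B$. Letting $t\downarrow0$ gives $\mathbb E[\alpha\psi_\tau(v)]\ge\gamma\ell$. If $v_*$ is unique, this forces $\Gamma=\delta_{(\ell,v_*)}$.

(iii) Put $k_0=\psi_\tau'(0)>0$. The hypothesis gives $\psi_\tau(v)\le k_0v$ and $v\psi_\tau(v)\le2\rho_\tau(v)$ for $v\geq0$, so $\psi_\tau^2\le2k_0\rho_\tau$. Using (14) as $t\downarrow0$ and at $t=B$, we get
$$4B^2\le2k_0\ell^2\,\mathbb E\rho_\tau(v),\qquad B^2\le R-\mathbb E\rho_\tau(v).$$
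Hence $B^2\le Rk_0\ell^2/(k_0\ell^2+2)$.

Now let $B$ attain this bound, and take $\Gamma=\delta_{(\ell,v)}$ with $v=2B/(k_0\ell)$. Let $\rho_\tau$ be quadratic on $[0,v_0]$. For large ℓ, we have $v<v_0$ and $\rho_\tau(v)=R-B^2$. We check (14) on three ranges.

- If $v+\ell t\le v_0$, then $\varphi_\Gamma(t)\ge2Bt$ by convexity.
- If $v+\ell t\ge c$, then $\varphi_\Gamma(t)=B^2$.
- In between, $\varphi_\Gamma(t)\ge\rho_\tau(v_0)-\rho_\tau(v)\ge2\sqrt R\,c/\ell\ge2Bt$ for large ℓ. ∎

*Proof of Theorem 2.* It suffices to consider sequences along which $\ell_k=L_k\sqrt{\epsilon_k/\mu}$ has a limit $\ell\in[0,\infty]$. We pass to subsequences freely. Choose $d$ with $\|d\|=1$ and $q(d)=\mu$, and a row $p$ with $\|p\|_*=pd=1$.

*Case $0<\ell<\infty$, upper bound.* Let $G_k\in\mathcal G(L_k)$. By compactness, Theorem 1(b) applies, with $\|\alpha\|_*\le\ell\sqrt\mu$. Let $h\neq0$ minimize (5), and put $B=\sqrt\mu\,\|h\|$. For $0<t\le B$,
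$$q(h)-q\big((1-t/B)h\big)=q(h)\big[1-(1-t/B)^2\big]\ge2Bt-t^2 .$$
By minimality, the hypothesis of Lemma 4 holds for the pair $(\alpha h/B,\ U-\alpha h)$, whose first entry lies in $[-\ell,\ell]$. Hence $\sqrt\mu\,\|h\|\le\beta(\ell)$.

*Case $0<\ell<\infty$, lower bound.* Let Γ attain $\beta(\ell)$, and fix $0<B<\beta(\ell)$. With $(\alpha,v)\sim\Gamma$, let $G_k\in\mathcal G(L_k)$ be the law of
$$a=\alpha(L_k/\ell)\,p,\qquad y=ax_*+s(v+\alpha B).$$
Write $t=B-\sqrt\mu\,ph$. The limit objective (5) is $q(h)+\mathbb E\rho_\tau(v+\alpha t)$. At $h=Bd/\sqrt\mu$ it equals $B^2+\mathbb E\rho_\tau(v)$.

If $t>0$, then $q(h)\ge(B-t)^2$ and (14) show that the objective is at least
$$B^2+\mathbb E\rho_\tau(v)+2(\beta(\ell)-B)t.$$
So every minimizer has $t\le0$, and thus $\sqrt\mu\,\|h\|\ge B$. Letting $B\uparrow\beta(\ell)$ and using the continuity of β proves (8) in this case.

*Case $\ell=0$.* Theorem 1(a) applies. Since ζ is bounded and $L_k\to\infty$, we have $\|\nu^\top\|_*\le s\gamma$. By homogeneity, a minimizer of $q(h)-\nu^\top h$ satisfies $2q(h)=\nu^\top h$. Hence $\|h\|\le s\gamma/(2\mu)$.

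The point masses with $a=L_kp$ and $u=v_*$ give $\nu^\top=s\gamma p$. Then $q(h)-\nu^\top h\ge\mu\|h\|^2-s\gamma\|h\|$, with equality on the ray through $d$. So all minimizers have norm $s\gamma/(2\mu)$. By Proposition 1(ii), this is (8).

*Case $\ell=\infty$.* By (13) and minimality, every cluster point $h$ of $\delta_k/(s\sqrt{\epsilon_k})$ satisfies $\mu\|h\|^2\le q(h)\le R$. For the lower bound, use that MB is nondecreasing in $L$, apply the first case with an arbitrarily large finite ℓ, and use Proposition 1(i). ∎

## Appendix D: Dimension-free bounds

*Proof of Theorem 3.* All constants in this proof depend only on $\rho_1,\rho_2$, and $\epsilon_0$ is taken small enough.

*Step 1: a scalar expansion.* For a real random variable $U$, put
$$\mathcal E(U)=T\big((1-\epsilon)N(0,1)+\epsilon\,\mathrm{law}(U)\big)-\kappa_0 .$$
Let $\bar U$ be $U$ clipped to $[-2c,2c]$. For small ε the M scale of the mixture is at most 2, so $\mathcal E(U)=\mathcal E(\bar U)$.

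Apply Lemma 3 to the one-dimensional nominal model $a=0$, $y=Z$ at the point $0$. There $s=1$ and $\zeta=0$. Take for $G$ the law of $((\bar U-\bar U')/h,\ \bar U)$, and let $h\to0$. This gives
$$\big|\mathcal E(U')-\mathcal E(U)-\epsilon\,\mathbb E[\rho_\tau(U')-\rho_\tau(U)]\big|\le C\epsilon^2\,\mathbb E|\bar U'-\bar U|.\tag{15}$$
Since $\mathcal E(Z)=0$, it follows that, for $\vartheta\in[\frac12,2]$,
$$|\mathcal E(U)|\le C\epsilon,\qquad\mathcal E(U')-\mathcal E(U)\le R\epsilon+C\epsilon^2,\qquad|\mathcal E(\vartheta U)-\mathcal E(U)|\le C\epsilon|\vartheta-1|.\tag{16}$$
By scale equivariance, with $r(x)$ distributed under $G$,
$$(F_\epsilon-F_0)(x)=\sigma^2(x)\,\mathcal E\big(r(x)/\sigma(x)\big).\tag{17}$$

*Step 2: localization.* Put $\|h\|_K^2=h^\top(\kappa_0\Sigma+K)h$, so that $\|h\|_K^2\ge\mu_K\|h\|^2$. The function $\sigma(x)$ is $\kappa_0^{-1/2}$-Lipschitz for this norm. Moreover, $Q_0$ is strongly convex, and
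$$Q_0(x_*+h)-Q_0(x_*)=\|h\|_K^2+\Omega(h),\tag{18}$$
where Ω is convex, $\Omega\ge0$ and $\Omega(0)=0$. If $\lambda J(x)=x^\top Kx$, then $\Omega=0$.

Since $Q_\epsilon\ge(\kappa_0-C\epsilon)\sigma^2+\lambda J$ is coercive, minimizers exist. For a minimizer $\hat x$, put $X=\|\hat x-x_*\|_K/s$. Then (16)–(18) give $X^2\le R\epsilon+C\epsilon^2+C\epsilon(X+X^2)$, and therefore
$$X\le\sqrt{R\epsilon}+C\epsilon .$$
By Proposition 1(i), this proves the upper bound for $\ell\ge\epsilon^{-1/2}$. The lower bound in that range follows from the one at $\ell=\epsilon^{-1/2}$, by the same proposition and monotonicity in $L$. From now on, let $\ell\le\epsilon^{-1/2}$.

All minimizers lie in the ball $\|x-x_*\|_K\le2s\sqrt{R\epsilon}$, on which $\sigma(x)=s(1+O(\sqrt\epsilon))$. Let $x,x'$ be in this ball, and write $\sigma=\sigma(x)$. By (16), replacing $\sigma(x')$ by σ in (17) at $x'$ costs $O(\epsilon\sigma\|x'-x\|_K)$. Applying (15) next costs at most
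$$C\epsilon^2\sigma L\|x'-x\|\le C\epsilon^{3/2}\ell\,\sigma\|x'-x\|_K\le C\epsilon\sigma\|x'-x\|_K .$$
Thus, for a constant $C_1$,
$$\left|\frac{(F_\epsilon-F_0)(x')-(F_\epsilon-F_0)(x)}{\epsilon\sigma^2}-\mathbb E_G\Big[\rho_\tau\Big(\frac{r(x')}\sigma\Big)-\rho_\tau\Big(\frac{r(x)}\sigma\Big)\Big]\right|\le C_1\frac{\|x'-x\|_K}\sigma.\tag{19}$$

*Step 3: upper bound.* Let $h=\hat x-x_*\ne0$, $\sigma=\sigma(\hat x)$ and $B=\|h\|_K/(\sigma\sqrt\epsilon)$. Put $\alpha=ah/(B\sigma)$ and $v=r(\hat x)/\sigma$, so that $|\alpha|\le\ell$.

For $0<t\le B$, moving from $\hat x$ to $\hat x-(t/B)h$ lowers $Q_0$ by at least $\epsilon\sigma^2(2Bt-t^2)$, by (18). Minimality and (19) then give
$$\mathbb E_G[\rho_\tau(v+\alpha t)-\rho_\tau(v)]\ge(2B-C_1\sqrt\epsilon)\,t-t^2 .$$
By Lemma 4, $B\le\beta(\ell)+C_1\sqrt\epsilon/2$. Since $\|h\|\le\sigma B\sqrt{\epsilon/\mu_K}$, the upper bound follows.

*Step 4: lower bound when $\Omega=0$.* Choose $d$ with $\|d\|=1$ and $\|d\|_K^2=\mu_K$, and a row $p$ with $\|p\|_*=pd=1$. With respect to $\|\cdot\|_K$, the functional $\sqrt{\mu_K}\,p$ has norm one and attains it at the unit vector $d/\sqrt{\mu_K}$. It is therefore the orthogonal coordinate along that vector.

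Let $B_0=\beta(\ell)-C_2\sqrt\epsilon$. We may assume $B_0>0$. Put
$$\bar x=x_*+sB_0\sqrt{\epsilon/\mu_K}\,d,\qquad\sigma=\sigma(\bar x),\qquad B=sB_0/\sigma .$$
Since $B_0\le\sqrt R$, we have $|B-B_0|\le C\sqrt\epsilon$ with $C$ independent of $C_2$. Fix $C_2$ so large that $\beta(\ell)-B\ge C_1\sqrt\epsilon$.

Let Γ attain $\beta(\ell)$. With $(\alpha,v)\sim\Gamma$, let $G\in\mathcal G(L)$ be the law of
$$a=\alpha\sqrt{\mu_K/\epsilon}\;p,\qquad y=a\bar x+\sigma v.$$
For a minimizer $\hat x$, let $B-t$ be the coordinate of $(\hat x-x_*)/(\sigma\sqrt\epsilon)$ along $d/\sqrt{\mu_K}$, and let $z$ be the $\|\cdot\|_K$-norm of the orthogonal part. Then $r(\hat x)/\sigma=v+\alpha t$. If $t>0$, then (14), (18) and (19) give
$$\begin{aligned}0\ge\frac{Q_\epsilon(\hat x)-Q_\epsilon(\bar x)}{\epsilon\sigma^2}&\ge(B-t)^2+z^2-B^2+2\beta(\ell)t-t^2-C_1\sqrt\epsilon\,(t+z)\\&\ge C_1\sqrt\epsilon\,t-C_1^2\epsilon/4 .\end{aligned}$$
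So $t\le C_1\sqrt\epsilon/4$ in every case. Finally,
$$\|\hat x-x_*\|\ge p(\hat x-x_*)=\sigma\sqrt{\epsilon/\mu_K}\,(B-t)\ge s\sqrt{\epsilon/\mu_K}\,[\beta(\ell)-C\sqrt\epsilon].\qquad∎$$

## Appendix E: Sensitivity curves

*Proof of Corollary 1.* Almost surely $H_m\to H_0$ weakly. By Lemma 2, the clean and the contaminated estimates all tend to $x_*$.

By the uniform law of large numbers, the sample versions of $\Psi(x,\theta)$ converge in $C^1$ near $(x_*,\theta_*)$. Those of $\mathbb E_0\rho_j(r(x)/\sigma)$ converge in $C^2$. Indeed, all the integrands involved are continuous and dominated by $C(1+\|a\|_*^2)$.

The proof of Lemma 3 uses the nominal law only through these functions. It therefore gives (9) at $(H_m,\hat x_m)$, with remainder $\epsilon\,o(D_G(h)+\|h\|)$ as $m\to\infty$ and $(\epsilon,h)\to0$. This weaker remainder suffices in the proof of Theorem 1.

By implicit differentiation, $F_{H_m}\to F_0$ in $C^2$ near $x_*$. For smooth $J$, the second-order difference quotients of $Q_{H_m}$ at $\hat x_m$ thus converge locally uniformly to $q$.

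For $J=\|\cdot\|_1$, the subgradients $g_m=-\nabla F_{H_m}(\hat x_m)/\lambda$ tend to $g$. So $\hat x_m$ eventually has the support and signs of $x_*$, and (2) holds at $\hat x_m$ with $g_m$ in place of $g$.

In both cases the quotients epi-converge to $q$ along all sequences $m\to\infty$, $t\downarrow0$. This also gives quadratic growth, uniformly in large $m$. The proofs of Theorems 1 and 2 now apply unchanged.

The sensitivity curve is the case $\epsilon=1/(m+1)$. For $N$ added points, replace Γ in the lower bound of Theorem 2 by uniform laws on $N$ points of $[0,\ell]\times[0,c]$ that converge weakly to Γ. ∎

## Appendix F: The set of attainable estimates

*Proof of Theorem 4.* By Lemma 1(ii), $Q^-\le Q_\epsilon\le Q^+$ for every $G$. The function $Q^-$ is lower semicontinuous. Since $1-\epsilon>b$, it is also coercive, by the argument of Lemma 2. So estimates exist and lie in the compact set $\{Q^-\le V\}$.

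Let $Q^-(\bar x)<V$. Let $G_k$ be the law of $(kz,\,kz\bar x)$, where $z$ is a standard Gaussian row. For each $k$, the objective function at $\bar x$ equals $Q^-(\bar x)$. Suppose that estimates $\hat x_k$ converge to some $x\ne\bar x$ along a subsequence. The outlier residuals $kz(\bar x-\hat x_k)$ then diverge almost surely. By Lemma 1(i), the minimal values have lower limit at least $Q^+(x)\ge V$, which is a contradiction. Hence $\hat x_k\to\bar x$, and $\bar x\in\mathcal R_\epsilon$.

In the Gaussian model, $Q^\pm=\kappa_\pm\sigma^2+\lambda J$. The proof of Lemma 1(ii) shows that $\kappa_-<\kappa_+$, because the mass at infinity adds a positive term. So $Q^-$ is finite and strictly convex, with $\min Q^-<V$. It follows that $\{Q^-<V\}$ is open, nonempty and dense in $\{Q^-\le V\}$.

Finally, let $Q^-(\bar x)<V$, let the row $p$ be a subgradient of $Q^-$ at $\bar x$, and take point masses at $(kp,\,kp\bar x)$. The preceding argument shows that every cluster point $x$ of the estimates satisfies $p(x-\bar x)=0$. It also satisfies $Q^-(x)\le Q^-(\bar x)$. Strict convexity forces $x=\bar x$. ∎
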